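# A Linear Test for Small-Step Convergence of One-Call Splitting with One Resolvent, and Convergence of the Classical Runge–Kutta Method on Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study consistent splitting algorithms with constant coefficients and finite memory for finding a zero of a sum of $N$ monotone operators in a real Hilbert space. Each iteration uses at most one resolvent and one forward evaluation of every other operator, which is either Lipschitz monotone or cocoercive. Inertial and reflection terms are arbitrary. We prove that such an algorithm converges weakly on all solvable problems for small step sizes if and only if it converges, for small step sizes, on linear problems in $\mathbb R^{2N}$. The two step-size thresholds are not claimed to coincide. No descent inequality is assumed. The theorem therefore covers critical algorithms, such as outer reflected splitting with inertia exactly $1/3$ and the Adams–Bashforth methods of orders three and four.

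We then allow several evaluations per iteration, for Lipschitz monotone equations. The linear test remains decisive for explicit Runge–Kutta methods with positive weights and nonzero subdiagonal coefficients. In particular, the classical fourth-order method converges weakly for small constant steps whenever a zero exists. The Dormand–Prince method passes the linear test, but for every constant step size it cycles on some planar Lipschitz monotone equation.

**Keywords:** three operator splitting; reflection; inertia; linear stability; Runge–Kutta methods; weak convergence.

**MSC classification:** 47H05, 47J25, 65K15, 65L20

## 1 Introduction

Let $H$ be a real Hilbert space. Let $A$ be maximal monotone, $B$ monotone and Lipschitz, and $C$ cocoercive. Our starting point is the problem

$$\text{find } x\in H \text{ with } 0\in (A+B+C)x. \tag{1}$$

A plain forward step on $B$ fails already for a rotation of the plane. Several corrections need only one evaluation of $B$ per iteration. Malitsky [12] and Cevher and Vũ [5] reflect the argument of $B$, and Malitsky and Tam [13] reflect its values. Csetnek, Malitsky and Tam [6] place the reflection outside the resolvent, and Yu, Zong and Tang [22] add the operator $C$. Shehu, Jolaoso, Okeke and Xu [20] also extrapolate the argument of $C$:

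$$x_{n+1}=J_{\lambda A}\big(x_n-\lambda Bx_n-\lambda C(x_n+\beta(x_n-x_{n-1}))\big)-\lambda(Bx_n-Bx_{n-1}). \tag{2}$$

Each of these algorithms comes with its own proof, and [6] asks for the common reason why reflections work. We ask which combinations of inertia and reflection converge at all.

Structural descriptions of splitting algorithms are known when the forward operators are absent or cocoercive [19, 16, 1]. For Lipschitz monotone forward operators, the frameworks in [8, 24] give sufficient conditions. The usual argument, followed in [20], produces a Lyapunov function that decreases by a multiple of the squared step. This is impossible for many natural algorithms, because the sum of their squared steps cannot be bounded in terms of the initial distance (Remark 4.2). The inertial proximal method at the endpoint $1/3$ of the range of Alvarez and Attouch [2] is one example.

Linear problems give an obvious necessary condition. For implicit one-leg methods applied to a single operator, Dahlquist [7] showed that linear stability implies nonlinear stability. For explicit methods such implications can fail, as the heavy ball example in [11] shows. For explicit Runge–Kutta methods, Sun and Shu [21] analyse linear dissipative problems, and Ranocha [18] shows that the norm need not decrease on nonlinear semibounded problems. We know of no earlier proof that the classical Runge–Kutta method, with a constant step, converges on all solvable Lipschitz monotone equations.

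**Our Contributions.**

- For consistent stationary algorithms with at most one resolvent and one evaluation of each operator, small-step convergence on all solvable problems is equivalent to small-step convergence on linear problems in $\mathbb R^{2N}$. Both are equivalent to a frequency condition, and both imply a polynomial best-iterate rate (Theorem 3.9).
- For Lipschitz monotone equations, the linear test also decides small-step convergence of explicit Runge–Kutta methods with positive weights and nonzero subdiagonal coefficients. Here we obtain the exact best-iterate exponent (Theorem 3.12). One negative weight can destroy the conclusion (Theorem 3.13).
- We add an inertial term and a second-order reflection to (2). The inertia can reach $1/3$ but cannot exceed it. At $1/3$ the choice $\beta=1$, which is optional in [20], becomes necessary (Example 4.1).

Our step-size thresholds depend only on the coefficients of the algorithm, but we do not compute them. The use of frequency-domain multipliers comes from [23, 17, 14]. We combine it with the transportation formula of [4], which lets us bound higher differences of a nonlinear operator almost as if it were linear.

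## 2 Preliminaries

An operator $M:H\rightrightarrows H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ for all $u\in Mx$ and $v\in My$. It is *maximal monotone* if it has no proper monotone extension. In that case $J_M=(I+M)^{-1}$ is nonexpansive and defined on $H$. A map $M:H\to H$ is *$\frac1L$-cocoercive* if $\|Mx-My\|^2\le L\langle Mx-My,x-y\rangle$.

Real matrices act blockwise on powers of $H$. We write $\mathbf 1=(1,\dots,1)^\top$, $e_i$ for the coordinate vectors, and $\Delta v_n=v_{n+1}-v_n$. The letter $K$ denotes constants that may change from line to line. They never depend on $H$, the operators or the starting point.

The first lemma follows from the transportation formula [4] and a known estimate for enlargements of Lipschitz operators (see [15]). We include the proof.

**Lemma 2.1.** *Let $B:H\to H$ be monotone and $\ell$-Lipschitz. Let $(y_h)$ be a bounded countable family, and let $(\psi_h)$ be absolutely summable real numbers with $\sum\psi_h=0$. Then*

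$$\Big\|\sum\psi_hBy_h\Big\|^2\le 2\ell^2\Big\|\sum\psi_hy_h\Big\|^2+8\ell\sum_{h,k}|\psi_h\psi_k|\,\langle By_h-By_k,y_h-y_k\rangle .$$

*Proof.* For probability weights $p_h$, put $\bar y=\sum p_hy_h$, $\bar w=\sum p_hBy_h$ and $\epsilon=\frac12\sum p_hp_k\langle By_h-By_k,y_h-y_k\rangle$. For every $v\in H$,

$$0\le\sum p_h\langle B(\bar y+v)-By_h,\bar y+v-y_h\rangle\le\langle B\bar y-\bar w,v\rangle+\ell\|v\|^2+\epsilon .$$

Minimizing over $v$ gives $\|B\bar y-\bar w\|^2\le4\ell\epsilon$. Apply this to the normalized positive and negative parts of $\psi$, and use the Lipschitz bound between the two barycenters. □

The next lemma is a discrete Landau–Kolmogorov inequality.

**Lemma 2.2.** *Let $q\ge1$, $\sup\|v_n\|\le1$ and $\sum\|\Delta^qv_n\|^2\le1$. Then $\Delta v_n\to0$ and $\min_{k\le n}\|\Delta v_k\|\le K_q\,n^{-1/(2q)}$.*

*Proof.* The case $q=1$ is clear, so let $q\ge2$. Let $P$ be the polynomial of degree less than $q$ with $P(j)=v_{k+j}$ for $0\le j<q$. Newton's formula gives $\|v_{k+j}-P(j)\|\le j^{q-1}\sum_{i<j}\|\Delta^qv_{k+i}\|$. Interpolating $P$ at $0,m,\dots,(q-1)m$, we obtain

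$$\|\Delta v_k\|\le K_q\Big(\frac1m+m^{q-3/2}\Big(\sum_{j=k}^{k+qm}\|\Delta^qv_j\|^2\Big)^{1/2}\Big).$$

Letting $k\to\infty$ and then $m\to\infty$ proves the first claim. For some $k\le n$ the inner sum is at most $(qm+1)/n$. The choice $m=\lceil n^{1/(2q)}\rceil$ proves the second. □

Let $\mathcal W$ be the space of functions $\psi=\sum_{h\in\mathbb Z}\psi_hz^h$, where $z=e^{\mathrm i\omega}$, with real coefficients and

$$\|\psi\|_{\mathcal W}=\sup_h(1+|h|)^{3/2}|\psi_h|<\infty .$$

The convolution of the sequence $(1+|h|)^{-3/2}$ with itself is $O((1+|h|)^{-3/2})$. Hence $\|\psi\psi'\|_{\mathcal W}\le K\|\psi\|_{\mathcal W}\|\psi'\|_{\mathcal W}$.

**Lemma 2.3.** *Let $\varphi(\omega)=O(\omega)$ be a real convergent Puiseux series for small $\omega>0$. Let $\chi$ be smooth, even and supported in $[-1,1]$. Then $\chi(\omega/\delta)\varphi(|\omega|)$ and $\mathrm i\,\mathrm{sgn}(\omega)\chi(\omega/\delta)\varphi(|\omega|)$ tend to $0$ in $\mathcal W$ as $\delta\downarrow0$.*

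*Proof.* Near $0$, $\varphi'$ is bounded and $\varphi''$ is integrable. Both functions are therefore Lipschitz, have $L^1$ norm $O(\delta^2)$, and have a derivative of total variation $O(1)$. Their Fourier coefficients are $O(\min\{\delta^2,h^{-2}\})=O(\delta^{1/2}(1+|h|)^{-3/2})$. □

We also use two standard facts [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is a convergent Puiseux series to the right of $0$.

## 3 Main Results

### 3.1 One evaluation of each operator

We consider the inclusion $0\in\sum_{i=1}^NM_ix$.

**Assumption 3.1.** The set $\{1,\dots,N\}$ is partitioned into $\mathcal B$, $\mathcal C$ and at most one further index $a$.

(i) $M_a$ is maximal monotone.

(ii) $M_i:H\to H$ is monotone and $L$-Lipschitz for $i\in\mathcal B$.

(iii) $M_i:H\to H$ is $\frac1L$-cocoercive for $i\in\mathcal C$.

(iv) The inclusion has a solution.

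**Assumption 3.2.** The matrices $T\in\mathbb R^{d\times d}$, $E\in\mathbb R^{d\times N}$, $F\in\mathbb R^{N\times d}$ and $D\in\mathbb R^{N\times N}$ satisfy the following.

(i) $D$ is lower triangular, $D_{aa}>0$, and $D_{ii}=0$ for $i\in\mathcal B\cup\mathcal C$.

(ii) (Consistency.) The map $(\xi,w)\mapsto(F\xi-Dw,w)$ is a bijection from $\{(\xi,w):(T-I)\xi=Ew\}$ onto $\{(x\mathbf 1,w):x\in\mathbb R,\ \mathbf 1^\top w=0\}$.

**Algorithm 3.3.** Given $\lambda>0$ and $\xi_0\in H^d$, compute

$$y_n=F\xi_n-Dw_n,\qquad w_{n,i}\in\lambda M_i(y_{n,i}),\qquad \xi_{n+1}=T\xi_n-Ew_n. \tag{3}$$

**Remark 3.4.** (a) The components of $w_n$ are determined one after another. Component $a$ needs one resolvent, and each other component needs one forward evaluation. Algorithm (2) has this form with $\xi_n=(x_n,x_{n-1},\lambda Bx_{n-1})$.

(b) A *rest point* is a constant orbit $(\xi^*,w^*)$. Consistency says that rest points correspond bijectively to solutions $x^*$ together with elements $w_i^*\in\lambda M_ix^*$ of sum zero.

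Put $\ell=\lambda L$. We call the algorithm *convergent* if there is $\bar\ell>0$ with the following property. Whenever Assumption 3.1 holds with $\ell\le\bar\ell$, in any Hilbert space, every orbit $(\xi_n,w_n)$ converges weakly to a rest point. All $y_{n,i}$ then converge weakly to the same solution. We say that the algorithm *passes the linear test* if this property holds, for some $\bar\ell>0$, when $H=\mathbb R^{2N}$ and all $M_i$ have linear graphs.

Suppose that $T^n$ converges. By consistency, $\ker(T-I)$ is spanned by a vector $e$ with $Fe=\mathbf 1$. Thus $T=ef^\top+T_0$, where $f^\top e=1$, $T_0e=0$, $f^\top T_0=0$, and $T_0$ has spectral radius less than one. Consistency also shows that $f^\top Ew=0$ exactly when $\mathbf 1^\top w=0$. So $f^\top E=\gamma\mathbf 1^\top$ with $\gamma\ne0$.

Set $u_n=f^\top\xi_n$ and $\xi_n^\circ=\xi_n-eu_n$. Then

$$u_{n+1}=u_n-\gamma\mathbf 1^\top w_n,\qquad \xi^\circ_{n+1}=T_0\xi_n^\circ-(I-ef^\top)Ew_n. \tag{4}$$

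The transfer matrix is

$$G(z)=D+F(zI-T)^{-1}E=\frac{\gamma\mathbf 1\mathbf 1^\top}{z-1}+G_0(z).$$

Here $G_0$ has no pole in $|z|\ge1$. By consistency, $G_0(1)v\in\mathbb R\mathbf 1$ whenever $v\in\mathbb R^N$ and $\mathbf 1^\top v=0$.

For $z=e^{\mathrm i\omega}\neq1$ and $w\in\mathbb C^N$, put $y=-G(z)w$ and $\sigma_i(w)=\operatorname{Re}(\bar w_iy_i)$.

**Condition (F).** The powers $T^n$ converge and $\gamma>0$. If the index $a$ is present, then $\operatorname{Re}G_{aa}(e^{\mathrm i\omega})>0$ for $0<\omega\le\pi$. Moreover, there is $\ell_0>0$ such that, for each sufficiently small $\omega>0$, some $d_i,\nu_i\ge0$ make the Hermitian form

$$\sum_id_i\sigma_i(w)+\sum_{i\in\mathcal B}\nu_i\big(\ell_0^2|y_i|^2-|w_i|^2\big)-\frac1{\ell_0}\sum_{i\in\mathcal C}d_i|w_i|^2 \tag{5}$$

negative definite.

**Lemma 3.5.** *If the algorithm passes the linear test, then (F) holds.*

*Proof.* Take $\lambda=1$, and let $\ell_0$ be the threshold of the test. Zero operators show that $T^n$ converges. If $M_1=\epsilon I$ and the other operators vanish, the iteration has an eigenvalue $1-\gamma\epsilon+O(\epsilon^2)$. Hence $\gamma>0$.

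Fix $\omega\in(0,\pi]$, and suppose that no form (5) is negative definite. Apply the minimax theorem on the set of positive semidefinite matrices of trace one. It gives a Gram matrix on which the coefficient of every $d_i$ and every $\nu_i$ in (5) is nonnegative. Thus there are $w_1,\dots,w_N\in\mathbb C^N$, not all zero, such that the vectors $y_i=-\sum_jG_{ij}(z)w_j$ satisfy

$$\operatorname{Re}\langle w_i,y_i\rangle\ge0\ \ (\text{all } i),\qquad \|w_i\|\le\ell_0\|y_i\|\ \ (i\in\mathcal B),\qquad \|w_i\|^2\le\ell_0\operatorname{Re}\langle w_i,y_i\rangle\ \ (i\in\mathcal C).$$

We interpolate each pair by a complex linear operator. Let $y_i\ne0$. If $w_i=\alpha y_i$, take $M_i=\alpha I$. Otherwise write $w_i=\alpha y_i+\alpha'y_i'$ with $\alpha'>0$, $y_i'\perp y_i$ and $\|y_i'\|=\|y_i\|$. Let $M_i$ have the matrix $\begin{pmatrix}\alpha&-\alpha'\\ \alpha'&\bar\alpha\end{pmatrix}$ in the basis $y_i,y_i'$, and let it vanish on the orthogonal complement. This matrix is a multiple of a unitary matrix and has Hermitian part $(\operatorname{Re}\alpha)I$. So $M_i$ is in the required class. If $y_i=0$, take $M_i=0$ for a forward index, and the relation $\{0\}\times\mathbb C^N$ for $i=a$.

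Now $\xi_n=-z^n(zI-T)^{-1}Ew$ is an orbit in $\mathbb C^N\cong\mathbb R^{2N}$. It is nonzero, because $\xi_0=0$ would force $w=0$. So it does not converge, a contradiction.

A negative definite form (5) therefore exists at every $\omega\in(0,\pi]$. Evaluating it at $w=e_a$ gives $\operatorname{Re}G_{aa}>0$. □

The multipliers in (F) are chosen separately at each frequency, which is legitimate only for linear operators. We now convert them into positive combinations of monotonicity inequalities between iterates. Fix $\varepsilon>0$ so small that

$$p(\omega)=1+\varepsilon\sum_{h\ge1}h^{-3/2}|1-z^h|^2\le2 .$$

The slow decay of these coefficients leaves room to absorb nonsmooth multipliers.

**Lemma 3.6.** *Assume (F). There are an integer $J\ge1$, constants $c,K>0$, and even real functions $m_i,\psi_i\in\mathcal W$ with the following properties.*

*(a) $m_i=1+\sum_{h\ge1}c_{ih}|1-z^h|^2$ with $c_{ih}\ge\frac\varepsilon2h^{-3/2}$.*

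*(b) The function $(m_i-p)z/(z-1)$ is bounded for all $i$, and lies in $\mathcal W$ for $i\notin\mathcal C$. Also $|\psi_i|\le K|z-1|$.*

*(c) For $0<|\omega|\le\pi$ and $w\in\mathbb C^N$,*

$$\sum_im_i\sigma_i(w)\le-c|z-1|^{2J}|w|^2+K\sum_{i\in\mathcal C}|w_i|^2+\sum_{i\in\mathcal B}\Big(K|z-1|^{2J+2}|w_i|^2+\psi_i^2\big(2|w_i|^2-\ell_0^2|y_i|^2\big)\Big).$$

*Proof.* Negative definiteness of (5) is a semialgebraic condition on $\tan(\omega/2)$ and the multipliers. Choose $d_i$ and $\nu_i$ semialgebraically.

For $w=e_1$, every $|y_i|$ is of order $1/\omega$. Every $\sigma_i$ is bounded, since $\operatorname{Re}\frac1{z-1}=-\frac12$. Hence $\max d_i>0$ for small $\omega$. After normalizing $\max d_i=1$, we get $\nu_i=O(\omega^2)$. Consequently

$$Q=\tfrac12(\mathbf dG+G^*\mathbf d)+K\omega^2I+KI_{\mathcal C}\succeq0,$$

where $\mathbf d=\operatorname{diag}(d_i)$ and $I_{\mathcal C}$ is the coordinate projection on $\mathcal C$.

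Let $v=e_i-e_j$, so that $Gv=G_0v$. Then $e_1^\top Qe_1$ and $v^\top Qv$ are bounded, and

$$\operatorname{Im}(v^\top Qe_1)=-\tfrac\gamma4(d_i-d_j)\cot(\omega/2)+O(\omega).$$

The Cauchy–Schwarz inequality for $Q$ gives $d_i-d_j=O(\omega)$.

Suppose $i,j\notin\mathcal C$. Since $\operatorname{Re}G_0(z)=G_0(1)+O(\omega^2)$ and $G_0(1)v\in\mathbb R\mathbf 1$, we have $v^\top Qv=O(\omega^2+|d_i-d_j|)$. Cauchy–Schwarz now gives

$$|d_i-d_j|\le K\omega\sqrt{\omega^2+|d_i-d_j|},$$

so $d_i-d_j=O(\omega^2)$.

Divide all multipliers by $d_j$, where $j\notin\mathcal C$ if such an index exists and $j=1$ otherwise. Then $d_i-1$ and $\sqrt{\nu_i}$ are Puiseux series of size $O(\omega)$, and $d_i-1=O(\omega^2)$ for $i\notin\mathcal C$. The largest eigenvalue of (5) is negative and semialgebraic in $\tan(\omega/2)$. It is therefore at most $-c\omega^{2J}$ for some $c>0$ and $J\ge1$. Extend the multipliers evenly. Complex conjugation gives the same bound for $\omega<0$.

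Take $\chi$ as in Lemma 2.3, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put $\chi_\delta=\chi(\cdot/\delta)$ and

$$m_i=p\,\big(1+\chi_\delta^2(d_i-1)\big),\qquad\psi_i=\chi_\delta\sqrt{\nu_i}.$$

Lemma 2.3 gives (b), and shows that $m_i\to p$ in $\mathcal W$ as $\delta\downarrow0$. Since $m_i$ equals $1$ at $\omega=0$, (a) holds for a small $\delta$, which we fix.

On $\delta/2\le|\omega|\le\pi$, positivity of $\operatorname{Re}G_{aa}$ gives

$$\sum_i\sigma_i(w)\le-c|w|^2+K\sum_{i\in\mathcal B\cup\mathcal C}|w_i|^2 .$$

This bound is trivial if $a$ is absent. Multiply it by $p(1-\chi_\delta^2)$, and add $p\chi_\delta^2$ times the bound on (5). Since $1-\chi_\delta^2\le K|z-1|^{2J+2}$ and $1\le p\le2$, this proves (c). □

In the next two lemmas we translate a rest point to the origin, so that $0\in M_i0$ for all $i$. We also assume $\ell\le1$. The triangular structure then gives $\|w_n\|+\|\xi_{n+1}\|\le K\|\xi_n\|$. By (4) and the stability of $T_0$, for each fixed $q$,

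$$\sum_n\|\Delta^{q+1}\xi_n\|^2\le K\Big(\|\xi_0\|^2+\sum_n\|\Delta^qw_n\|^2\Big). \tag{6}$$

**Lemma 3.7.** *Assume (F). For each $\eta>0$ there are $n_0$ and $\ell_1>0$ such that $\ell\le\ell_1$ implies $\|w_{n+n_0}\|\le\eta\|\xi_n\|$ for all $n\ge0$.*

*Proof.* It suffices to treat $n=0$. If $a$ is absent, then $\|w_0\|\le K\ell\|\xi_0\|$ and we are done.

Otherwise, suppose first that all forward operators vanish. Put $g=(G_0)_{aa}-\gamma/2$. On the unit circle $\operatorname{Re}g=\operatorname{Re}G_{aa}\ge c|z-1|^{2q}$ for some $q$, by analyticity. By (4),

$$y_{n,a}=\tfrac12(u_n+u_{n+1})-(g*w_{\cdot,a})_n+(FT_0^n\xi_0^\circ)_a,\qquad w_{n,a}=(u_n-u_{n+1})/\gamma,$$

where $g*$ is the causal filter with transfer function $g$. Sum the inequalities $\langle w_{n,a},y_{n,a}\rangle\ge0$ over $n<t$. Parseval's identity, applied to the truncated sequence $(w_{n,a})_{n<t}$, gives

$$\frac{\|u_t\|^2}{2\gamma}+c\sum_{0\le n<t-q}\|\Delta^qw_n\|^2\le\frac{\|u_0\|^2}{2\gamma}+K\|\xi_0\|\max_{n\le t}\|u_n\| .$$

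So $u_n$ is bounded by $K\|\xi_0\|$, and hence so are $w_n$ and $\xi_n$. By (6) and Lemma 2.2,

$$\min_{k\le n}\|\Delta\xi_k\|\le Kn^{-1/(2q+2)}\|\xi_0\| .$$

The boundedness argument used only the linear relations in (3) and the sign of $\langle w_{n,a},y_{n,a}\rangle$. By monotonicity it also applies to $(\Delta\xi_n,\Delta w_n)_{n\ge k}$. This gives $\|\Delta\xi_n\|\le K\|\Delta\xi_k\|$ for $k\le n$. Therefore $\|w_{n_0}\|\le\frac\eta2\|\xi_0\|$ for some $n_0$ independent of $M_a$.

Restoring the forward operators changes $w_{n_0}$ by at most $K_{n_0}\ell\|\xi_0\|$, because the resolvent is nonexpansive. Choose $\ell_1$ accordingly. □

**Lemma 3.8.** *Assume (F). For all sufficiently small $\ell$,*

$$\sup_n\|\xi_n\|^2+\sum_n\langle w_n,y_n\rangle+\sum_n\|\Delta^Jw_n\|^2\le K\|\xi_0\|^2 .$$

*Proof.* We choose the parameters in the order $\varepsilon,\eta,\ell$. Constants $K$ may depend on $\varepsilon$, and constants $K_\eta$ may also depend on $\eta$.

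Fix $t\ge1$ and put $\varrho=\max_{n\le t}\|\xi_n\|$. Replace $w_n$ and $y_n$ by $0$ for all integers $n\notin[0,t)$. Every pair $(y_{n,i},w_{n,i})$ still lies in the graph of $\lambda M_i$. Write $\hat w=\sum w_nz^{-n}$, and define $\hat y$ in the same way. Integrals and norms $\|\cdot\|_2$ below refer to the normalized measure on the unit circle.

From (3), $\hat y=-G\hat w+r$, where

$$r=F(zI-T)^{-1}(z\xi_0-z^{1-t}\xi_t)=\frac z{z-1}(u_0-z^{-t}u_t)\mathbf 1+F_0(z)(\xi_0-z^{-t}\xi_t).$$

The entries of $F_0$ are rational and have no pole on the circle, so they lie in $\mathcal W$.

*Step 1: the interior terms.* Parseval's identity and Lemma 3.6(a) give

$$\Gamma:=\sum_i\int m_i\operatorname{Re}\langle\hat w_i,\hat y_i\rangle\ge\sum_n\langle w_n,y_n\rangle+\frac\varepsilon2\sum_{h\ge1}h^{-3/2}\sum_n\langle w_{n+h}-w_n,y_{n+h}-y_n\rangle .$$

Each operator contributes nonnegatively to each term on the right. In particular, cocoercivity gives $\sum_{i\in\mathcal C}\|\hat w_i\|_2^2\le\ell\Gamma$.

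Let $i\in\mathcal B$, and let $\psi\in\mathcal W$ satisfy $|\psi|\le K|z-1|$. Apply Lemma 2.1 to the family $(y_{n+h,i})_h$ and sum over $n$. We have $\sum_k|\psi_k\psi_{k+h}|\le K_\psi h^{-3/2}$ for $h\ge1$, and $\|\psi r\|_2\le K_\psi\varrho$. Therefore

$$\|\psi\hat w_i\|_2^2\le2\ell^2\|\psi\hat y_i\|_2^2+K_\psi\ell\Gamma\le4\ell^2\|\psi(G\hat w)_i\|_2^2+K_\psi\ell(\Gamma+\varrho^2). \tag{7}$$

Lemma 3.6(c) is an inequality between Hermitian matrices, so it applies to the vector-valued function $\hat w$. Integrate it, and use (7) with $\psi=\psi_i$ and with $\psi=(z-1)^{J+1}$. Since $(z-1)G$ is bounded, for small $\ell$ we obtain

$$\Gamma+\frac c2\|(z-1)^J\hat w\|_2^2\le K\ell(\Gamma+\varrho^2)+\Omega,\qquad\Omega=\sum_i\int m_i\operatorname{Re}\langle\hat w_i,r_i\rangle . \tag{8}$$

All integrands are bounded, because $\operatorname{Re}(z^n/(z-1))$ is a trigonometric polynomial.

*Step 2: the boundary term.* In the part of $\Omega$ containing $z/(z-1)$, write $m_i=1+(p-1)+(m_i-p)$.

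The mean of $\operatorname{Re}(z^{n+1}/(z-1))$ is $\frac12$ for $n\ge0$ and $-\frac12$ for $n<0$. So the summand $1$ contributes

$$\frac12\Big\langle\sum_n\mathbf 1^\top w_n,\;u_0+u_t\Big\rangle=\frac{\|u_0\|^2-\|u_t\|^2}{2\gamma}.$$

Next, $|1-z^h|^2z/(z-1)=(1-z^h)(1+z^{-1}+\dots+z^{1-h})$. By (4), a sum of consecutive terms $\mathbf 1^\top w_n$ has norm at most $2|f|\varrho/\gamma$. So $p-1$ contributes at most $K_0\varepsilon\varrho^2$, where $K_0$ does not depend on $\varepsilon$.

For $i\in\mathcal C$, Lemma 3.6(b) bounds the contribution of $m_i-p$ by $K\varrho\|\hat w_i\|_2\le K\varrho\sqrt{\ell\Gamma}$.

All remaining terms pair $\xi_0$ or $\xi_t$ with a combination of the $w_n$ whose coefficients are a shift of a fixed summable sequence. They are bounded by $K\varrho\max_n\|w_n\|$. By Lemma 3.7,

$$\max_n\|w_n\|\le\eta\varrho+K_\eta\|\xi_0\|. \tag{9}$$

Inserting these estimates in (8), we find for small $\ell$ that

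$$\frac\Gamma2+\frac c2\|(z-1)^J\hat w\|_2^2+\frac{\|u_t\|^2}{2\gamma}\le(K_0\varepsilon+K\eta+K\ell)\varrho^2+K_\eta\varrho\|\xi_0\|. \tag{10}$$

*Step 3: conclusion.* By (4) and (9),

$$\|\xi_t\|\le|e|\,\|u_t\|+K\eta\varrho+K_\eta\|\xi_0\| .$$

Choose $\varepsilon$, then $\eta$, then $\ell$ small. At any time $t$ with $\|\xi_t\|=\varrho$, inequality (10) then gives $\varrho\le\frac12\varrho+K_\eta\sqrt{\varrho\|\xi_0\|}$. Hence $\sup\|\xi_n\|\le K_\eta\|\xi_0\|$. Letting $t\to\infty$ in (10) gives the other two bounds. □

**Theorem 3.9.** *Under Assumption 3.2, the following are equivalent for Algorithm 3.3.*

*(i) It is convergent.*

*(ii) It passes the linear test.*

*(iii) Condition (F) holds.*

*In that case there are $\bar\ell,K,\alpha>0$, depending only on the algorithm, such that under Assumption 3.1 with $\lambda L\le\bar\ell$, every rest point $(\xi^*,w^*)$ satisfies*

$$\min_{k\le n}\|\xi_{k+1}-\xi_k\|\le Kn^{-\alpha}\|\xi_0-\xi^*\|\qquad(n\ge1).$$

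*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 3.5.

Assume (iii), and let $\ell$ be small. Lemma 3.8, (6) and Lemma 2.2 show that the orbit is bounded and $\Delta\xi_n\to0$. They also give the rate with $\alpha=1/(2J+2)$.

By consistency, the linear map $(\xi,w)\mapsto y-y_1\mathbf 1$, where $y=F\xi-Dw$, vanishes when $(T-I)\xi=Ew$. Hence there is a matrix $\Pi$ with

$$y_n=y_{n,1}\mathbf 1+\Pi\Delta\xi_n .$$

Also $\mathbf 1^\top w_n=-\Delta u_n/\gamma\to0$. It follows that $\langle w_n,y_n\rangle\to0$.

Let $(\bar\xi,\bar w)$ be a weak cluster point. Then $(T-I)\bar\xi=E\bar w$, so $\bar y=\bar x\mathbf 1$ and $\langle\bar w,\bar y\rangle=0$. For $(v,v')$ in the graph of the maximal monotone operator $\prod_i\lambda M_i$, we may therefore pass to the limit in $\langle w_n-v',y_n-v\rangle\ge0$. Maximality gives $\bar w_i\in\lambda M_i\bar x$. Thus every weak cluster point is a rest point.

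Take two cluster points, and denote their differences by $\xi',w',x'$. Lemma 3.8 applies at both. Subtracting the two convergent series $\sum_n\langle w_n-\bar w,y_n-\bar x\mathbf 1\rangle$ shows that

$$\sum_n\big(\langle\mathbf 1^\top w_n,x'\rangle+\langle w',y_n\rangle\big)=\sum_n\Delta\big(\langle w',\Pi\xi_n\rangle-\gamma^{-1}\langle u_n,x'\rangle\big)$$

converges. Passing to the limit along the two subsequences gives $\langle f^\top\xi',x'\rangle=\gamma\langle w',\Pi\xi'\rangle$.

The Lipschitz bounds and $\mathbf 1^\top w'=0$ give $\|w'\|\le K\ell\|x'\|$. Consistency gives $\|\xi'-ex'\|\le K\|w'\|$. Hence $\|x'\|^2\le K\ell\|x'\|^2$. For small $\ell$ all the differences vanish, so the orbit converges weakly. □

### 3.2 Several evaluations of one operator

We now ask whether the restriction to one evaluation matters. Let $B:H\to H$ be monotone and $L$-Lipschitz, and put $\ell=\lambda L$ as before.

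**Algorithm 3.10** (explicit Runge–Kutta method). Given real $a_{ij}$, $b_i$ with $\sum_{i=1}^sb_i=1$, and $x_0\in H$, compute

$$y_{n,i}=x_n-\sum_{j<i}a_{ij}w_{n,j},\qquad w_{n,i}=\lambda By_{n,i},\qquad x_{n+1}=x_n-\sum_{i=1}^sb_iw_{n,i}.$$

Define the polynomials

$$P_i(X)=1-X\sum_{j<i}a_{ij}P_j(X),\qquad R(X)=1-X\sum_ib_iP_i(X).$$

For linear $B$ we have $x_{n+1}=R(\lambda B)x_n$. Write

$$|R(\mathrm i\omega)|^2=1+\sum_{j=r}^s\tau_j\omega^{2j},\qquad \tau_r\neq0 .$$

The method converges for small $\ell$ on all finite-dimensional linear monotone equations $Bx=0$ if and only if $\tau_r<0$. Necessity follows from planar rotations. For sufficiency, $|R|<1$ on a small punctured closed right half-disc, and the eigenvalue $0$ of a monotone matrix is semisimple.

The polynomial $R(X)R(Y)-1-\sum\tau_j(XY)^j$ vanishes when $Y=-X$. So there is a symmetric polynomial $U$ with

$$R(X)R(Y)-1=(X+Y)U+\sum_{j=r}^s\tau_j(XY)^j,\qquad U(0,Y)=-\sum_ib_iP_i(Y). \tag{11}$$

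Identities of this type underlie the linear energy analysis in [21]. Let $\mathfrak b$ be the ideal of $\mathbb R[X,Y]$ generated by $U$ and $(XY)^r$.

**Lemma 3.11.** *Suppose that all $b_i>0$ and all $a_{i+1,i}\ne0$. Then every symmetric polynomial is congruent modulo $\mathfrak b$ to a finite nonnegative combination of the products*

$$q(X)q(Y),\qquad q=(R^hP_i-P_j)/X,\quad h\ge0,\quad1\le i,j\le s .$$

*Proof.* Since $U(0,0)=-1$, the ideals $(U,X^r)$ and $(U,Y^r)$ are comaximal, and their intersection is $\mathfrak b$. Hence the symmetric polynomials modulo $\mathfrak b$ embed in the finite-dimensional algebra $\mathcal Q=\mathbb R[X,Y]/(U,X^r)$. In $\mathcal Q$, the element $X$ is nilpotent, $Y$ is invertible, and $R(Y)=R(X)^{-1}$ by (11).

If the lemma fails, there is a nonzero linear functional $\phi$ on $\mathcal Q$ that is nonnegative on all the products. Let $k$ be the largest integer with $\phi(X^k\mathcal Q)\ne\{0\}$. Put $\mu_i=\phi(X^kP_i(Y)/Y)$. Since $U(0,Y)\in X\mathcal Q$, (11) gives

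$$\sum_ib_i\mu_i=0. \tag{12}$$

In $\mathcal Q$ we have

$$q(X)q(Y)=q(X)\,\frac{R(X)^{-h}P_i(Y)-P_j(Y)}{Y}.$$

The coefficient of $X^l$ in $R(X)^{\pm h}$ is a polynomial in $h$ with leading term $(\mp h)^l/l!$. Hence $\phi(q(X)q(Y))$ is a polynomial in $h$ of degree at most $k+1$. Its coefficient of $h^{k+1}$ equals the coefficient of $\zeta^{k+1}$ in $(e^{-\zeta}-1)(e^\zeta\mu_i-\mu_j)$, which is

$$-\frac{\mu_i+(-1)^{k+1}\mu_j}{(k+1)!}.$$

Letting $h\to\infty$ shows that this number is nonnegative for all $i,j$. If $k$ is odd, all $\mu_i\le0$. If $k$ is even, all $\mu_i$ are equal. In both cases (12) and $b_i>0$ force $\mu_i=0$ for all $i$.

Since $\deg P_i=i-1$, the elements $P_i(Y)/Y$ span $\mathcal Q/X\mathcal Q=\mathbb R[Y]/(U(0,Y))$. So $\phi(X^k\mathcal Q)=\{0\}$, a contradiction. □

**Theorem 3.12.** *Suppose that all $b_i>0$, all $a_{i+1,i}\ne0$, and $\tau_r<0$. There are $\bar\ell,K>0$, depending only on the coefficients, with the following property. If $B$ has a zero $x^*$ and $\lambda L\le\bar\ell$, then Algorithm 3.10 converges weakly to a zero of $B$, and*

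$$\min_{k\le n}\|\lambda Bx_k\|\le Kn^{-1/(2r)}\|x_0-x^*\|\qquad(n\ge1).$$

*The exponent $1/(2r)$ cannot be improved.*

*Proof.* Translate $x^*$ to $0$ and assume $\ell\le1$. The polynomials $R^nP_i$, which we call *nodes*, have degrees $ns+i-1$. They therefore form a basis of $\mathbb R[X]$. Define a linear map $\Phi:\mathbb R[X]\to H$ by $\Phi(R^nP_i)=y_{n,i}$.

Then $\Phi(R^n)=x_n$ and $\Phi(XR^nP_i)=w_{n,i}$. Indeed, the two families $(\Phi(XR^nP_i))_i$ and $(w_{n,i})_i$ solve the same triangular system, whose diagonal is $a_{21},\dots,a_{s,s-1},b_s$. For each fixed polynomial $g$,

$$\|\Phi(R^nXg)\|\le K_g\,\ell\,\|x_n\|. \tag{13}$$

Fix $t\ge1$. Define a linear functional $\Lambda$ on $\mathbb R[X,Y]$ by

$$\Lambda\big(g(X)\tilde g(Y)\big)=\sum_{n<t}\langle\Phi(R^ng),\Phi(R^n\tilde g)\rangle .$$

If $g$ is a difference of two nodes, monotonicity gives $\Lambda((X+Y)g(X)g(Y))\ge0$. Let $\Gamma$ be the sum of these numbers over all pairs of nodes of degree less than $r+s$. Put

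$$\Theta=\Lambda((XY)^r),\qquad Z=\ell\big(\Theta+\Gamma+\|x_0\|^2+\|x_t\|^2\big).$$

All nodes equal $1$ at $X=0$. So for $1\le j<r+s$, the monomial $X^j$ is a combination of nodes of degree at most $j$, with coefficients of sum zero. Lemma 2.1 gives

$$\Lambda((XY)^{j+1})\le2\ell^2\Lambda((XY)^j)+K\ell\Gamma .$$

Hence $\Lambda((XY)^j)\le KZ$ for $r<j\le r+s$.

The polynomials $R^hX^j$ with $h\ge0$ and $r<j\le r+s$ span $X^{r+1}\mathbb R[X]$. Multiplication by $R^h$ only shifts $n$, and (13) controls the resulting end terms. By Cauchy–Schwarz and by telescoping, respectively, every fixed $V\in\mathbb R[X,Y]$ satisfies

$$|\Lambda((XY)^{r+1}V)|\le K_VZ,\qquad|\Lambda(XY(R(X)R(Y)-1)V)|\le K_VZ. \tag{14}$$

By (11), it follows that $|\Lambda((X+Y)XY\,V)|\le K_VZ$ for $V\in\mathfrak b$.

For the products in Lemma 3.11, the polynomial $Xq$ is a difference of nodes, so $\Lambda((X+Y)XY\,q(X)q(Y))\ge0$. Applying that lemma to $-V$, we conclude that

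$$\Lambda((X+Y)XY\,V)\le K_VZ\qquad\text{for every symmetric }V. \tag{15}$$

In particular, $\Gamma\le KZ$.

The symmetric polynomial $U+\sum b_iP_i(X)P_i(Y)$ vanishes at $X=0$, so it is divisible by $XY$. Apply $\Lambda$ to (11), use (14) and (15), and add $\Gamma\le KZ$. This gives

$$\|x_t\|^2+2\sum_{n<t}\sum_ib_i\langle w_{n,i},y_{n,i}\rangle+|\tau_r|\Theta+\Gamma\le\|x_0\|^2+KZ .$$

For small $\ell$ we can absorb $KZ$, so the left side is at most $K\|x_0\|^2$, uniformly in $t$.

Since $(R-1)^r-(-X)^r$ is divisible by $X^{r+1}$, (14) now gives $\sum\|\Delta^rx_n\|^2\le K\|x_0\|^2$. Moreover $\|\Delta x_n+\lambda Bx_n\|\le K\ell\|\lambda Bx_n\|$, so $\|\lambda Bx_n\|\le2\|\Delta x_n\|$ for small $\ell$. Lemma 2.2 yields the stated rate and $Bx_n\to0$. Since $B$ is maximal monotone, all weak cluster points are zeros.

The series $\sum_n\sum_ib_i\langle w_{n,i},y_{n,i}-\bar x\rangle$ converges for every zero $\bar x$. Subtracting the series for two cluster points $\bar x,\tilde x$ shows that $\langle x_n,\bar x-\tilde x\rangle$ converges. Hence $\bar x=\tilde x$.

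For sharpness, let $\lambda B$ be multiplication by $\mathrm i\,n^{-1/(2r)}$ on $\mathbb C$, with $n$ large. Then $|x_k|\ge c|x_0|$ for all $k\le n$, with $c>0$ independent of $n$. □

Positivity of the weights cannot simply be dropped. Put $c_i=\sum_ja_{ij}$ and $\delta_i=\frac12c_i^2-\sum_ja_{ij}c_j$.

**Theorem 3.13.** *Suppose that $\tau_r<0$ and $r\ge2$. Suppose also that some index $j$ satisfies $b_j<0$ and*

$$\delta_j>\delta_i-\tfrac12(n+c_i-c_j)^2\qquad\text{for all }(i,n)\ne(j,0),\ n\in\mathbb Z. \tag{16}$$

*Then for all $\lambda,L>0$ there is a monotone $L$-Lipschitz map $B:\mathbb R^2\to\mathbb R^2$, with $B0=0$, for which Algorithm 3.10 has a nonconstant periodic orbit.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega>0$ be small. Starting from $x_0=1$, run one step with the prescribed values

$$w_{0,i}=\mathrm i\omega y_{0,i}\quad(i\ne j),\qquad w_{0,j}=\mathrm i\omega y_{0,j}+\mu v_0,\qquad v_0=e^{-\mathrm ic_j\omega}.$$

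The result is affine in $\mu$, namely $x_1=R(\mathrm i\omega)-\mu(b_j+O(\omega))$. We have $b_j<0$ and $0<1-|R(\mathrm i\omega)|^2=O(\omega^4)$. So the equation $|x_1|=1$ has a unique positive root $\mu=O(\omega^4)$, which is continuous in $\omega$.

For this root, $x_1=e^{-\mathrm i\vartheta}$ with $\vartheta=\omega+O(\omega^2)$. By continuity, there are arbitrarily small $\omega$ with $\vartheta=2\pi/m$ for an integer $m$. For such $\omega$, put $y_{n,i}=e^{-\mathrm in\vartheta}y_{0,i}$ and $v_n=e^{-\mathrm in\vartheta}v_0$.

From $y_{0,i}=P_i(\mathrm i\omega)+O(\omega^4)$ we obtain

$$\langle y_{n,i},v_0\rangle=\big(1+\delta_i\omega^2+O(\omega^3)\big)\cos\big(n\vartheta+(c_i-c_j)\omega+O(\omega^2)\big).$$

For fixed $n$ this equals $1+\omega^2\big(\delta_i-\frac12(n+c_i-c_j)^2\big)+o(\omega^2)$. For a large constant $n_1$ and $n_1\le|n|\le m/2$, it is below $1+(\delta_j-1)\omega^2$. By (16), there is $\epsilon>0$, independent of small $\omega$, such that

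$$\langle y-y_{0,j},v_0\rangle\le-\epsilon\omega^2$$

for $y=0$ and for every $y=y_{n,i}$ with $(i,n\bmod m)\ne(j,0)$. Define

$$\lambda By=\mathrm i\omega y+\frac{\mu}{\epsilon\omega^2}\sum_{n=0}^{m-1}\big(\langle y-y_{n,j},v_n\rangle+\epsilon\omega^2\big)_+\,v_n .$$

This is a skew map plus the gradient of a convex function, so it is monotone. Its Lipschitz constant is at most $\omega+m\mu/(\epsilon\omega^2)=O(\omega)$, which is below $\lambda L$ for small $\omega$. It vanishes at $0$, commutes with rotation by $\vartheta$, and takes the prescribed values at the points $y_{0,i}$. Hence $x_n=e^{-\mathrm in\vartheta}$ is an orbit. □

## 4 Applications

### 4.1 Application to outer reflected splitting with critical inertia

**Example 4.1.** For problem (1), let $0\le\theta<1$ and $\beta,\kappa\in\mathbb R$. Consider

$$\begin{aligned}x_{n+1}={}&J_{\lambda A}\big(x_n+\theta(x_n-x_{n-1})-\lambda Bx_n-\lambda C(x_n+\beta(x_n-x_{n-1}))\big)\\&-\lambda(Bx_n-Bx_{n-1})-\kappa\lambda(Bx_n-2Bx_{n-1}+Bx_{n-2}).\end{aligned}$$

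Algorithm (2) is the case $\theta=\kappa=0$. The following statements hold.

(a) If $\theta<1/3$, the algorithm is convergent for all $\beta$ and $\kappa$.

(b) If $\theta>1/3$, it is not convergent.

(c) Let $\theta=1/3$. It is convergent if $\beta=1$ and $64\kappa^2-90\kappa+27<0$, for instance with $\kappa=3/4$. It is not convergent if $\beta\ne1$ or $64\kappa^2-90\kappa+27>0$.

*Proof.* We check (F), labelling the three indices $A,B,C$. With the state $(x_n,x_{n-1},\lambda Bx_{n-1},\lambda Bx_{n-2})$ the algorithm is consistent. The matrix $T$ has eigenvalues $1,\theta,0,0$, and $\gamma=1/(1-\theta)$.

Put $\nabla=1-1/z$, $\varphi=\nabla(1-\theta/z)$ and $\rho=\nabla+\kappa\nabla^2$. Write $b=w_B$ and $c=w_C$. The relation $y=-Gw$ is parametrized by $(x,b,c)\in\mathbb C^3$ as follows:

$$w_A=-\varphi zx-(1+\rho)b-c,\qquad y_A=zx+\rho b,\qquad y_B=x,\qquad y_C=(1+\beta\nabla)x .$$

Thus $G_{AA}=1/\varphi$, and

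$$\operatorname{Re}\varphi=(1-\cos\omega)(1-\theta-2\theta\cos\omega).$$

This is positive on $(0,\pi]$ exactly when $\theta\le1/3$, which proves (b).

Put

$$g=z(1+\bar\rho+\bar\rho\varphi)=1+|\nabla|^2\big(z-\kappa z^2+(1+\kappa-\kappa z)(z-\theta)\big).$$

Direct expansion gives

$$\sigma_A+(\operatorname{Re}g)\sigma_B+\sigma_C=-(\operatorname{Re}\varphi)|x|^2-(\operatorname{Re}\rho+|\rho|^2)|b|^2+\operatorname{Im}g\,\operatorname{Im}(\bar bx)+\operatorname{Re}\big(\bar c\,(y_C-y_A)\big). \tag{17}$$

Here $\operatorname{Re}\rho+|\rho|^2=(\frac32-\kappa)\omega^2+O(\omega^4)$, $\operatorname{Im}g=O(\omega^3)$, and $|y_C-y_A|\le K\omega(|x|+|b|)$.

If $\theta<1/3$, then $\operatorname{Re}\varphi$ is of order $\omega^2$. Take $(d_A,d_B,d_C)=(1,\operatorname{Re}g,1)$ and $\nu_B=K\omega^2$ with $K$ large, and then take $\ell_0$ small. This makes (5) negative definite and proves (a).

Let $\theta=1/3$. Then $\operatorname{Re}\varphi=\omega^4/6+O(\omega^6)$ and $\operatorname{Im}g=(2-\frac83\kappa)\omega^3+O(\omega^5)$. The inequality $64\kappa^2-90\kappa+27<0$ is equivalent to

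$$\big(2-\tfrac83\kappa\big)^2<\tfrac46\big(\tfrac32-\kappa\big).$$

Under it, the first three terms on the right of (17) are at most $-\epsilon(\omega^4|x|^2+\omega^2|b|^2)$ for some $\epsilon>0$. If also $\beta=1$, then $|y_C-y_A|\le K(\omega^2|x|+\omega|b|)$. So (F) holds with the same $d_i$, with $\nu_B=0$, and with $\ell_0$ small.

In the remaining cases we exhibit a vector at which the coefficient of every multiplier in (5) is nonnegative, for any fixed $\ell_0$ and all small $\omega$.

If $64\kappa^2-90\kappa+27>0$, take $x=1$, $c=0$ and $b=\mathrm it\omega$. Then $\sigma_B=\sigma_C=0$, and (17) gives $\sigma_A>0$ for a suitable real constant $t$.

If $\beta\ne1$, take $x=1/z$, $b=0$ and $c=-\operatorname{Re}\varphi+\mathrm i(\beta-1)\omega^2$. Then $\sigma_A=\sigma_B=0$, $\sigma_C=(\beta-1)^2\omega^3+O(\omega^4)$ and $|c|^2=O(\omega^4)$.

In both cases (F) fails. □

**Remark 4.2.** Let $\theta=1/3$ and $B=C=0$, and let $\lambda A$ be multiplication by $\mathrm i\omega$. The dominant characteristic root has argument of order $\omega$ and modulus $1-O(\omega^4)$. Along its mode, $\sum\|x_{n+1}-x_n\|^2\ge c\,\omega^{-2}\|x_0\|^2$. So the convergence in (c) cannot come from a uniform estimate for the sum of squared steps, such as the one in [20].

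### 4.2 Application to higher-order discretizations

In the following examples $B$ is monotone and $L$-Lipschitz and has a zero.

**Example 4.3.** Consider a consistent explicit linear multistep method for $\dot x=-Bx$, with characteristic polynomials $(\rho,\sigma)$. Assume that $1$ is a simple root of $\rho$ and that the other roots lie in the open unit disc. This is Algorithm 3.3 with $N=1$, $G=\sigma/\rho$ and $\gamma=1$. By Theorem 3.9, it is convergent if and only if $\operatorname{Re}G(e^{\mathrm i\omega})>0$ for all small $\omega>0$.

For the Adams–Bashforth methods of orders three and four, the leading terms of $\operatorname{Re}G$ are $\frac38\omega^2$ and $\frac{13}{24}\omega^4$; compare the linear results in [10]. Both methods therefore converge weakly to a zero of $B$ when $\lambda L$ is small.

**Example 4.4.** The classical Runge–Kutta method has $b=(\frac16,\frac13,\frac13,\frac16)$, subdiagonal $(\frac12,\frac12,1)$, and

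$$|R(\mathrm i\omega)|^2=1-\frac{\omega^6}{72}+\frac{\omega^8}{576}.$$

By Theorem 3.12, it converges weakly to a zero of $B$ whenever $\lambda L$ is below an absolute constant. Its worst-case best-iterate residual is of exact order $n^{-1/6}$.

**Example 4.5.** The fifth-order formula of Dormand and Prince [9] has $|R(\mathrm i\omega)|^2=1-\omega^6/1800+O(\omega^8)$. It therefore converges for small $\lambda L$ on all finite-dimensional linear monotone equations $Bx=0$.

Its abscissae are $c=(0,\frac15,\frac3{10},\frac45,\frac89,1)$, and $b_5=-\frac{2187}{6784}$. Moreover $\delta_2=\frac1{50}$ and $\delta_i=0$ for $i\ne2$. The distance from $\frac89$ to $\frac15+\mathbb Z$ is $\frac{14}{45}>\frac15$, so (16) holds with $j=5$. By Theorem 3.13, for every constant step size the method cycles on some planar monotone $1$-Lipschitz equation.
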